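# A Sharp Limit on Relaxing the Rank Condition in Tests for Gaussian Factor-Augmented Regressions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The forecast comparison tests of Morico and Stauskas (2025) replace $r$ latent factors by $m$ cross-section averages (CAs) and require $r\le m$. We determine how far this requirement can be relaxed in a Gaussian version of their model. The factors are autoregressive with real roots, there are no other predictors, and factor shocks may be correlated with the forecast error. For their local alternatives and a persistence exponent $\tau<1/2$, the limit is $r^*=mW\log T/(2\pi^2)$, where $W$ is an explicit measure of the range of the roots. Above $(1+\epsilon)r^*$, whatever the roots and loadings, some alternative is invisible to every test based on the target and the CAs. Below $(1-\epsilon)r^*$, one feasible test detects all alternatives, provided that the roots are suitably spaced and a rank condition holds separately for each root. For fixed $r$ and a common exponent, we also find the best local power that the original statistics can guarantee over a broad class of forecasts. If the common exponent exceeds $1/2$, a moving average of the target attains the observed-factor power without any panel.

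**JEL Classification:** C12; C38; C53.

**Keywords:** Forecasting; cross-section averages; rank condition; minimax testing; Zolotarev numbers.

## 1 Introduction

Large macroeconomic datasets come in blocks of related series, and block averages are a simple substitute for the latent factors in a forecasting regression (Pesaran, 2006; Stauskas and Westerlund, 2022). Morico and Stauskas (2025), henceforth MS, combine such averages with the encompassing and accuracy tests of Pitarakis (2023, 2025). They show that the tests behave as if the factors were observed, even when the factors are mildly integrated and some CAs are redundant. Their result rests on the rank condition, which requires at least as many averages as factors. However, $m$ is fixed by the layout of the dataset, while $r$ is unknown.

In this article, we ask what can be achieved when $r>m$. The current averages then miss some combinations of the factors. Their history may still reveal these combinations, because factors with different autoregressive roots decay at different speeds. We work with Gaussian shocks, real roots and no other predictors, and obtain three results.

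1. **A sharp threshold.** Let the signal have variance of order $T^{-\beta}$, with $\tau<\beta<1$. MS consider $\beta=1/2$. The largest number of factors that any test can handle, under the most favourable roots and loadings, is asymptotically $(1-\beta)\pi^{-2}mW\log T$. This is of order $m\log T$ if the factors share one persistence exponent. It is $\tau(1-\beta)\pi^{-2}m\log^2T$ if their exponents may range from $0$ to $\tau>0$. The test that attains it needs no knowledge of $r$, $\tau$, the roots or the loadings.
2. **A ceiling for the tests of MS.** For fixed $r$ and a common exponent $\tau<1/2$, we find the largest drift that their statistics can guarantee with calibrated forecasts. Least squares on filtered CAs comes arbitrarily close to it. In the worst direction, it is exponentially small in $r/m$.
3. **An example at high persistence.** For a common exponent $\tau>1/2$, the equivalence with the observed-factor statistics can be obtained with no averages at all.

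Robustness results in this literature mainly concern too many factor estimates (see Fan and Liao, 2022; Liao et al., 2026). Karabiyik et al. (2019) deal with too few averages by forming additional ones, which restores the rank condition. Chudik and Pesaran (2015) use lagged CAs to accommodate lagged dependent variables, and retain the condition. We are not aware of an earlier threshold for testing when it fails.

Our tools have several sources. Eigenvalue decay for Lyapunov equations goes back to Penzl (2000), and we use the form given by Beckermann and Townsend (2017). The closest impossibility results concern control energy (Olshevsky, 2016) and the unbiased estimation of real poles (Sun et al., 2023). The idea that correlated shocks can hide a persistent predictable component appears in Pástor and Stambaugh (2009). The filters are the classical Laguerre and Takenaka–Malmquist systems (see Ninness and Gustafsson, 1997), and Hazan et al. (2017) show that few fixed filters suffice to predict systems with real roots. Our contribution is an exact reduction of the testing problem, together with lower and upper bounds whose leading constants agree.

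Section 2 sets out the model, the statistics and the assumptions. Section 3 states the results, Section 4 evaluates them numerically, and Section 5 concludes. Proofs are in the Appendix. We write $\|\cdot\|$ for the Euclidean or spectral norm and $\preceq$ for the semidefinite order. The constant $C$ does not depend on $T$ or $r$, and $a\asymp b$ means $a/C\le b\le Ca$. Parameters may vary with $T$, and limits hold along arbitrary sequences that satisfy the assumptions.

## 2 Econometric Setup

Let $\bar x_t\in\mathbb R^m$ be the average over $i=1,\dots,N$ of the panel $x_{i,t}=\Lambda_i'f_t+e_{i,t}$. The forecaster observes $(y_t,\bar x_t)$ for $t=1,\dots,T$, where

$$y_{t+1}=\alpha'f_t+u_{t+1},\qquad f_t=Rf_{t-1}+v_t,\qquad \bar x_t=\bar\Lambda'f_t+\bar e_t. \tag{2.1}$$

The null hypothesis is $\alpha=0$. The matrix $R=\mathrm{diag}(\rho_1,\dots,\rho_r)$ has its roots in

$$J=[\rho_-,\rho_+]=[1-c_0T^{-\tau_0},\,1-c_1T^{-\tau}]\subset[0,1).$$

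Here $0\le\tau_0\le\tau<1$ and $c_0,c_1>0$ are fixed, with $c_0>c_1$ if $\tau_0=\tau$. MS have a *common order* $\tau_0=\tau$, and we also allow *mixed orders* $\tau_0<\tau$.

We scale the factors to have variances of order one. This amounts to dividing the factors and CAs of MS by $T^{\tau/2}$, after which their local alternative reads $\|\alpha\|^2\asymp T^{-1/2}$.

Put $\mu_t=\alpha'f_t$ and $\chi_t=\bar\Lambda'f_t$. Let $\mathcal H_t$ be the closed linear span of the coordinates of $\chi_s$, $s\le t$, and let $f_{t|t}$ be the projection of $f_t$ on $\mathcal H_t$. Define

$$\Gamma=\mathrm{Var}(f_t),\qquad P=\mathrm{Var}(f_{t|t}),\qquad \mathcal E(\alpha)=\frac{\alpha'P\alpha}{\alpha'\Gamma\alpha}.$$

Thus, $\mathcal E(\alpha)$ is the share of the signal explained by the entire history of the noiseless averages. Let $\kappa$ be the condition number of $\Gamma$.

For $z\in[0,1)$, let $b_z(x)=(x-z)/(1-zx)$. A finite product of such functions has modulus one on the unit circle, and we call it an *all-pass filter*. Define

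$$Z_k=\min_{z_1,\dots,z_k\in J}\ \max_{x\in J}\ \prod_{i=1}^k b_{z_i}(x)^2,$$

$$\nu=\frac{(1-\rho_+)(1+\rho_-)}{(1+\rho_+)(1-\rho_-)},\qquad W=\frac\pi2\,\frac{K(\sqrt{1-\nu^2})}{K(\nu)},$$

where $K$ is the complete elliptic integral of the first kind. After the substitution $x\mapsto(1-x)/(1+x)$ and a rescaling, $Z_k$ is the Zolotarev number of $[-1,-\nu]$ and $[\nu,1]$. Indeed, Zolotarev's extremal function has the form $\prod_i(s-s_i)/(s+s_i)$ with $s_i\in[\nu,1]$ (Akhiezer, 1990). Hence, by (3.1) and Corollary 3.2 of Beckermann and Townsend (2017),

$$e^{-\pi^2k/W}\le Z_k\le4e^{-\pi^2k/W}. \tag{2.2}$$

Under a common order, $W$ has a finite positive limit. Since $W=\log(4/\nu)+o(1)$ as $\nu\to0$, mixed orders give $W\sim(\tau-\tau_0)\log T$.

### 2.1 Test Statistics

Let $T_0=\lfloor\pi_0T\rfloor$ with $\pi_0\in(0,1)$, and $n=T-T_0$. Unmarked sums run over $t=T_0,\dots,T-1$. For a forecast $g_t$ of $y_{t+1}$, each of the four statistics of MS has the form

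$$s(g)=\frac1{\hat\omega\sqrt n}\sum\big\{(p_t-q_t)y_{t+1}^2+q_t\ell_t\big\}. \tag{2.3}$$

The term $\ell_t$ equals $y_{t+1}g_t$ for the encompassing test, $2y_{t+1}g_t-g_t^2$ for the accuracy tests, and $2y_{t+1}g_t$ for their power-enhanced versions. The weights are deterministic, nonnegative and bounded. They satisfy $\sum p_t=\sum q_t=n+O(1)$ and $n^{-1}\sum(p_t-q_t)^2\to\vartheta^2>0$. Finally, $\hat\omega^2$ is $\vartheta^2$ times the sample variance of $(y_{t+1}-g_t)^2$.

With $\sigma^2=\mathrm{Var}(u_t)$ and $\omega^2=2\sigma^4\vartheta^2$, define

$$\xi_T=\frac1{\omega\sqrt n}\sum(p_t-q_t)u_{t+1}^2,\qquad \Delta=\frac{\iota\sqrt n\,\alpha'\Gamma\alpha}{\omega},$$

where $\iota=2$ for the power-enhanced statistics and $\iota=1$ otherwise. We call a forecast *regular* if $g_t$ is a measurable function of $(y_s,\bar x_s)_{s\le t}$ and

$$\sum g_t^4=o_p(n),\qquad \sum q_tg_t(y_{t+1}-g_t)=o_p(\sqrt n). \tag{2.4}$$

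The second condition is calibration. It rules out inflating the encompassing statistic by rescaling the forecast.

We also introduce a new statistic. Given $z_1,z_2,\dots\in[0,1)$, set $h_{0,t}=\bar x_t$ and

$$h_{l,t}=z_lh_{l,t-1}+h_{l-1,t-1}-z_lh_{l-1,t}, \tag{2.5}$$

with all values at $t=0$ equal to zero. That is, $h_{l,t}=b_{z_l}(L)h_{l-1,t}$, where $L$ is the lag operator. Let the $z_l$ cycle through $1-2^{-i}$, $i=0,\dots,\lfloor\log_2T\rfloor$, and put

$$Q=\max_{0\le l\le D}\frac{n\,\|\sum h_{l,t}y_{t+1}\|^2}{\sum\|\bar x_t\|^2\ \sum y_{t+1}^2},\qquad D=\lceil\log^3T\rceil. \tag{2.6}$$

The *$Q$ test* rejects when $Q>\log^4T$.

### 2.2 Assumptions

Let $M>1$ be a constant.

**Assumption 1.** The vectors $(u_t,v_t')'$, $t\in\mathbb Z$, are i.i.d. Gaussian with mean zero. The variance $\sigma^2\in[1/M,M]$ and the covariance $\gamma=\mathrm{Cov}(v_t,u_t)$ are unknown.

**Assumption 2.** The process $f_t$ is stationary for each $T$, and $\Omega=\mathrm{Var}(v_t)$ satisfies $M^{-1}(I-R^2)\preceq\Omega\preceq M(I-R^2)$.

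**Assumption 3.** The idiosyncratics are independent of $\{(u_t,v_t)\}$, and $\max_{1\le t\le T}E\|\bar e_t\|^2\to0$.

**Assumption 4.** The number $m$ is fixed, $r\ge m$, and the eigenvalues of the $m\times m$ matrix $\bar\Lambda'\bar\Lambda$ lie in $[1/M,M]$.

**Assumption 5.** For each distinct root $\varrho_j$, let $f_t^{(j)}$ collect the factors with that root, and let $V_j=\mathrm{Cov}(\chi_t,f_t^{(j)})$. Then $\min_j\lambda_{\min}(V_j'V_j)\ge T^{-o(1)}$.

Assumption 1 leaves $\gamma$ free, as MS do. Assumption 2 implies $M^{-1}I\preceq\Gamma\preceq MI$. Assumption 3 permits any serial dependence in the idiosyncratics and includes $N=\infty$. We call $(R,\Omega,\bar\Lambda)$, together with the law of the idiosyncratics, a *design*.

Assumption 5 is needed only for Theorem 1(b) and its variant in Remark 1. It imposes the rank condition one root at a time, in the manner of the Hautus (1969) criterion. For an example, divide uncorrelated unit-variance factors among the $m$ blocks, with distinct roots within each block. Let each average load equally on its own factors, with a loading vector of unit length. If no block has more than $k+1$ factors, then $\lambda_{\min}(V_j'V_j)\ge1/(k+1)$.

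## 3 Main Results: More Factors than Averages

The projection $f_{t|t}$ has the same roots as $f_t$, but it is driven by at most $m$ shocks. This limits what it can explain.

**Lemma 1.** *Under Assumptions 1–2, for every design and every integer $k\ge0$, there is a subspace of dimension at least $r-km$ on which $\mathcal E(\alpha)\le\kappa Z_k$.*

Lemma 1 alone does not bound the power of a test. A test may also use the autocorrelation of $y_t$, or its correlation with future averages. The next lemma removes both sources of information exactly.

**Lemma 2.** *Let Assumptions 1–3 hold and $T^\tau\|\alpha\|^2\to0$. For large $T$, the covariance*

$$\gamma=-R(\Gamma-P)\alpha \tag{3.1}$$

*is admissible. Under it, $y_{t+1}=\alpha'f_{t|t}+\eta_{t+1}$, where the $\eta_t$ are i.i.d. $\mathcal N(0,\sigma^2+\alpha'(\Gamma-P)\alpha)$ and independent of the whole path of $\chi_t$ and of the idiosyncratics.*

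**Theorem 1.** *Let Assumptions 1–4 hold. Fix $\beta\in(\tau,1)$ and $\epsilon\in(0,1)$, and define*

$$r^*=\frac{1-\beta}{\pi^2}\,mW\log T.$$

*(a) Let $r\ge(1+\epsilon)r^*$. For every design, there are a null model and an alternative with $\|\alpha\|^2=T^{-\beta}$, both with this design, such that the total variation distance between the laws of the data tends to zero. Hence, no test has power exceeding its size by more than $o(1)$ against this alternative.*

*(b) Let $r\le(1-\epsilon)r^*$ and $k=\lceil r/m\rceil-1$. Suppose that the distinct roots are $k+1$ points that maximise $\prod_{i<j}|b_{\varrho_i}(\varrho_j)|$ over $J$, and that Assumption 5 holds. Then the $Q$ test has size tending to zero. Its power tends to one against every $\alpha$ with $\|\alpha\|^2\ge T^{-\beta}$, for every admissible $\gamma$.*

The example in Section 2.2 shows that designs as in (b) exist. Therefore, for the alternatives of MS and $\tau<1/2$, the condition $r\le m$ can be relaxed up to

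$$r^*=\frac{W}{2\pi^2}\,m\log T$$

and no further. Under mixed orders, this is $r^*\sim(\tau-\tau_0)\,m\log^2T/(2\pi^2)$. Part (a) holds even if the design is known and the averages contain no noise. It also holds for any larger class of models, such as one with non-Gaussian shocks.

Part (b) concerns well-placed roots. Under a common order, the $Q$ test is also optimal up to a factor $T^{\epsilon}$ for each design separately.

**Proposition 1.** *Let Assumptions 1–4 hold, $\tau_0=\tau$ and $T^\tau\|\alpha\|^2\to0$. If $T\alpha'P\alpha\to0$, no test has power exceeding its size by more than $o(1)$ under (3.1). If $T\alpha'P\alpha\ge T^\epsilon$ for some fixed $\epsilon>0$, the $Q$ test has size tending to zero and power tending to one for every admissible $\gamma$.*

We now return to the statistics of MS. Let $s_f$ be (2.3) computed by recursive least squares (LS) on the true factors.

**Theorem 2.** *Let Assumptions 1–4 hold, with $r$ fixed, $\tau_0=\tau$ and $\|\alpha\|^2\asymp T^{-1/2}$. Then $\xi_T\to_d\mathcal N(0,1)$ and $s_f=\xi_T+\Delta+o_p(1)$. Moreover:*

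*(a) If $\tau<1/2$ and (3.1) holds, every regular forecast satisfies*
$$s(g)\le\xi_T+\mathcal E(\alpha)\Delta+o_p(1).$$

*(b) Fix $d$, set all $z_l=1-T^{-\tau}$ in (2.5), and let $g_t$ be the recursive LS forecast based on $h_{0,t},\dots,h_{d-1,t}$. For every $\tau\in[0,1)$ and admissible $\gamma$, this forecast is regular and*
$$s(g)=\xi_T+\mathcal E_d(\alpha)\Delta+o_p(1),\qquad \mathcal E(\alpha)-\epsilon_d\le\mathcal E_d(\alpha)\le\mathcal E(\alpha).$$
*Here $\epsilon_d\to0$ as $d\to\infty$, uniformly in $T$, $\alpha$ and the design.*

For $\tau<1/2$, the best drift that a regular forecast can guarantee is thus the fraction $\mathcal E(\alpha)$ of the infeasible one. When $r=m$, this fraction is one, in agreement with MS. When $r>m$, Lemma 1 bounds it by $\kappa Z_{\lceil r/m\rceil-1}$ in some direction.

The restriction on persistence in the two theorems cannot be dropped.

**Proposition 2.** *Let Assumptions 1–2 hold, with any $r$, and let $0<\beta<\tau_0$. Put $H=\lceil T^{(\beta+\tau_0)/2}\rceil$ and $g_t=H^{-1}\sum_{j=0}^{H-1}y_{t-j}$. The test that rejects when $\sum g_ty_{t+1}>T^{3(1-\beta)/4}$ has size tending to zero and power tending to one against $\|\alpha\|^2\asymp T^{-\beta}$. If $\beta=1/2$, then $s(g)=\xi_T+\Delta+o_p(1)$ under these alternatives.*

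**Remark 1 (Explicit roots).** The roots in Theorem 1(b) need not be finely tuned. The conclusion holds whenever Assumption 5 does and the numbers $\log\{(1+\varrho_j)/(1-\varrho_j)\}$ are at least
$$\delta=\frac{(1+\epsilon)\pi^2}{(1-\beta)\log T}$$
apart. On this scale, $J$ has length $\log(1/\nu)$. Under mixed orders $\log(1/\nu)\sim W$, so evenly spaced roots already attain the threshold.

**Remark 2 (Scope of the lower bound).** Theorem 1(a) applies to any $m$ fixed weighted averages that satisfy the assumptions. Its proof conditions on all idiosyncratics, so it covers tests based on the entire panel when $\Lambda_i=\bar\Lambda$ for every $i$. If loadings differ within blocks, the individual series may carry further information. The proof also needs $\gamma$ and $\sigma^2$ to be unknown, and it does not apply when strict exogeneity is imposed.

## 4 Numerical Illustration

Table 1 evaluates the asymptotic formulas and involves no simulation. We take $\tau=0$ and uncorrelated unit-variance factors, so that $\kappa=1$. We set $\Delta=3.29$, at which the infeasible 5% test has power 95%. By Lemma 1 and Theorem 2(a), when $r>km$ the worst-case limiting power with any regular forecast is at most $\Phi(3.29Z_k-1.645)$.

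| $J$ | $W$ | $Z_1$ | $Z_2$ | Ceiling, $r>m$ | Ceiling, $r>2m$ |
|---|---|---|---|---|---|
| $[0.8,0.95]$ | 2.84 | 0.123 | 0.004 | 11% | 5% |
| $[0.5,0.95]$ | 3.95 | 0.320 | 0.027 | 28% | 6% |
| $[0,0.99]$ | 6.68 | 0.753 | 0.206 | 80% | 17% |

*Table 1: Upper bounds on worst-case local power.*

In the first two rows, one factor too many removes most of the power in some direction. The threshold also grows slowly. In the middle row, $r^*\approx0.2\,m\log T$, which is close to $m$ at $T=100$. Although $r^*$ is only a first-order formula, this suggests little room beyond the rank condition in quarterly data.

## 5 Conclusion

In the Gaussian model with real roots, the history of the averages can replace missing averages only up to a logarithmic multiple of $m$, or a squared logarithmic one under mixed orders. We have found the leading constant for signal exponents $\beta>\tau$, and shown that the target alone suffices when $\beta<\tau_0$. The range $\tau_0\le\beta\le\tau$, which is a single point under the common order of MS, remains open. So does the sharp threshold with benchmark predictors that are correlated with the factors.

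## 6 Appendix

### 6.1 Auxiliary Results

For an all-pass filter $\psi(x)=\sum_j\psi_jx^j$, define

$$\theta(\psi)=\mathrm{Cov}(\psi(L)\chi_t,\mu_t)=\bar\Lambda'\Gamma\psi(R)\alpha.$$

The second equality follows from $E(f_{t-j}f_t')=\Gamma R^j$. Given $z_1,z_2,\dots$, put $B_0=1$, $B_l=\prod_{i\le l}b_{z_i}$ and $\phi_l(x)=\sqrt{1-z_l^2}\,B_{l-1}(x)/(1-z_lx)$. The following identities are classical.

**Lemma A.1.** *For $|x|<1$ and $|w|\le1$,*

$$\frac{1-B_k(x)B_k(w)}{1-xw}=\sum_{l=1}^k\phi_l(x)\phi_l(w),\qquad \sqrt{1-z_l^2}\,\phi_l=B_{l-1}+z_lB_l. \tag{A.1}$$

**Proof.** The first identity telescopes from
$$1-b_z(x)b_z(w)=\frac{(1-z^2)(1-xw)}{(1-zx)(1-zw)}.$$
The second follows from $1+zb_z(x)=(1-z^2)/(1-zx)$. ∎

**Lemma A.2.** *(i) For centred, jointly Gaussian vectors $X$ and $Y$, $\mathrm{Var}(X'Y)\le2E\|X\|^2\,\|\mathrm{Var}(Y)\|$.*

*(ii) Consider $\mu_t/\|\alpha\|$, $\alpha'f_{t|t}/\|\alpha\|$, and the coordinates of $f_t$ and of $\psi(L)\chi_t$ for all-pass $\psi$. Each has variance at most $C$, and any stretch of it has a covariance matrix of norm at most $CT^\tau$. For any two of these series, a sum of at most $T$ contemporaneous products, with bounded deterministic weights, differs from its mean by $o_p(T)$.*

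**Proof.** By Isserlis' formula, $\mathrm{Var}(X'Y)=\mathrm{tr}(\Sigma_X\Sigma_Y)+\mathrm{tr}(\Sigma_{XY}^2)$. Both terms are at most $\|\Sigma_Y\|\,\mathrm{tr}\,\Sigma_X$. For the second, use $\mathrm{tr}(\Sigma_{XY}^2)\le\mathrm{tr}(\Sigma_{XY}\Sigma_{YX})$ and $\Sigma_{XY}\Sigma_Y^+\Sigma_{YX}\preceq\Sigma_X$.

The lag-$j$ autocovariances of $f_t$ and $f_{t|t}$ are $R^j\Gamma$ and $R^jP$, with norms at most $M\rho_+^j$. The spectral densities are therefore at most $CT^\tau$, and all-pass filters leave spectral densities unchanged. By (i), the weighted sum has variance $O(T^{1+\tau})=o(T^2)$. ∎

**Lemma A.3.** *Under Assumptions 1–4, the size of the $Q$ test tends to zero. Its power tends to one if, for some fixed $\epsilon>0$ and some sequence of all-pass filters $\psi$,*

$$T\|\theta(\psi)\|^2\ge T^\epsilon A_T,\qquad A_T=1+T^\tau\|\alpha\|^2. \tag{A.2}$$

**Proof.** Let $U_l=\sum h_{l,t}y_{t+1}$. Parseval's identity, applied to the input set to zero outside $[1,T]$, gives

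$$\sum_{t=1}^T\|h_{l,t}\|^2\le\sum_{t=1}^T\|\bar x_t\|^2. \tag{A.3}$$

The same holds separately for the parts $h^\chi_{l,t}$ and $h^e_{l,t}$ generated by $\chi_t$ and $\bar e_t$.

*Size.* Under the null, $U_l$ is a sum of martingale differences, so $E\|U_l\|^2\le CT$ by (A.3). Hence, $\max_l\|U_l\|^2=O_p(DT)$. By Lemma A.2 and Assumption 3,
$$n^{-1}\sum\|\bar x_t\|^2=\mathrm{tr}(\bar\Lambda'\Gamma\bar\Lambda)+o_p(1),$$
and the trace is bounded away from zero. Also, $n^{-1}\sum y_{t+1}^2=\sigma^2+o_p(1)$. Thus, $Q=O_p(\log^3T)$.

*Expanding $\psi$.* Insert (A.1), with $w=e^{-i\varphi}$ and $k=D$, into Cauchy's formula
$$\psi(x)=\frac1{2\pi}\int_{-\pi}^\pi\frac{\psi(e^{i\varphi})}{1-xe^{-i\varphi}}\,d\varphi.$$
Since $\int_{-\pi}^\pi|1-ze^{i\varphi}|^{-1}d\varphi\le C\log T$ for $0\le z\le1-1/T$, the coefficient on $\phi_l(x)$ is at most $C\sqrt{1-z_l^2}\log T$ in modulus. The second identity in (A.1) then gives, for $x\in J$,

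$$\Big|\psi(x)-\sum_{l=0}^Da_lB_l(x)\Big|\le C|B_D(x)|\log T,\qquad |a_l|\le C\log T.$$

For each $x\in J$, every cycle of the $z_l$ contains a $z$ with $(1-z)/(1-x)\in[1/2,2]$. For this $z$,
$$|b_z(x)|\le\frac{|x-z|}{\max(1-x,1-z)}\le\frac12.$$
There are at least $\log^2T/C$ cycles, so $\max_J|B_D|$ is smaller than any power of $T$. Consequently,

$$\|\theta(\psi)\|\le CD\log T\,\max_{l\le D}\|\theta(B_l)\|+o(T^{-1})\|\alpha\|.$$

By (A.2), some nonrandom $l\le D$ satisfies $T\|\theta(B_l)\|^2\ge T^{\epsilon/2}A_T$ for large $T$.

*Power.* For this $l$, write
$$U_l=\sum h_{l,t}u_{t+1}+\sum h^e_{l,t}\mu_t+\sum h^\chi_{l,t}\mu_t.$$
The first term is $O_p(\sqrt T)$. Conditioning on the idiosyncratics, Lemma A.2(ii) and (A.3) show that the second has second moment at most $CT^{1+\tau}\|\alpha\|^2$. By Lemma A.2(i), the variance of each coordinate of the third obeys the same bound.

The Taylor coefficients of $B_l$ are at most one in modulus. Hence, the mean of the third term differs from $n\theta(B_l)$ by at most $Cn\|\alpha\|\rho_+^{T_0}/(1-\rho_+)=o(\|\alpha\|)$. We conclude that
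$$U_l=n\theta(B_l)+O_p(\sqrt{TA_T}).$$
Thus, $\|U_l\|^2\ge T^{1+\epsilon/2}A_T/C$ with probability tending to one. The denominator of $Q$ is $O_p(T^2A_T)$, so $Q/\log^4T\to_p\infty$. ∎

**Lemma A.4.** *Let Assumptions 1, 2 and 4 hold with $\tau_0=\tau$. Put $z=1-T^{-\tau}$, $\zeta_{l,t}=b_z(L)^l\chi_t$ and $\theta_l=\theta(b_z^l)$. Let $\Sigma$ be the covariance operator of $(\zeta_{l,t})_{l\ge0}$, and let $\theta=(\theta_l)_{l\ge0}$.*

*(i) There is a constant $\lambda<1$ such that $\|\theta_l\|\le C\lambda^l\|\alpha\|$.*

*(ii) $C^{-1}I\preceq\Sigma\preceq CI$ and $\alpha'P\alpha=\theta'\Sigma^{-1}\theta$.*

*(iii) Let $g_t^0$ be the projection of $\mu_t$ on $\zeta_{0,t},\dots,\zeta_{d-1,t}$. Then $0\le\alpha'P\alpha-\mathrm{Var}(g_t^0)\le\epsilon_d\,\alpha'\Gamma\alpha$, where $\epsilon_d\to0$ uniformly.*

**Proof.** For $x\in J$, both $1-x$ and $1-z$ are of order $T^{-\tau}$. Hence,
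$$1-b_z(x)^2\ge\frac{(1-x)(1-z)}{(2-x-z)^2}\ge\frac1C,$$
which proves (i).

Let $\Pi_x(\varphi)=(1-x^2)/|1-xe^{i\varphi}|^2$. Since $|1-xe^{i\varphi}|^2\asymp T^{-2\tau}+\varphi^2$ on $[-\pi,\pi]$, we have $\Pi_x\asymp\Pi_z$ uniformly over $x\in J$. By Assumptions 2 and 4, the spectral density of $\chi_t$ then lies between two constant multiples of $\Pi_zI_m$. Poisson's formula and $b_z(z)=0$ show that the powers $b_z^l$ are orthonormal for the weight $\Pi_z/(2\pi)$. This gives the bounds on $\Sigma$.

Next, $L=(b_z(L)+z)/(1+zb_z(L))$. Every power of $L$ is therefore an absolutely convergent power series in $b_z(L)$, and the $\zeta_{l,t}$ span $\mathcal H_t$. This proves (ii).

For (iii), the $(l,l+j)$ block of $\Sigma$ is $\bar\Lambda'b_z(R)^j\Gamma\bar\Lambda$, with norm at most $C\lambda^j$. Approximate the coefficient vector
$$\Sigma^{-1}\theta=C^{-1}\sum_{i\ge0}(I-\Sigma/C)^i\theta$$
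in three steps: truncate the series, replace $\Sigma$ by a banded truncation, and truncate $\theta$. By (i), (ii) and the decay of the blocks, each error can be made an arbitrarily small multiple of $\|\alpha\|$, with truncation points that depend only on $C$, $\lambda$ and the tolerance. The resulting vector is supported on a bounded number of initial blocks. Since $\Sigma\preceq CI$, the claim follows. ∎

**Lemma A.5.** *Let Assumptions 1–2 hold and $\|\alpha\|^2\asymp T^{-1/2}$. Let $g_t$ depend only on variables dated $t$ or earlier.*

*(i) If $\sum g_t^4=o_p(n)$, then*
$$s(g)=(1+o_p(1))\Big\{\xi_T+\frac1{\omega\sqrt n}\sum q_t\ell_t+o_p(1)\Big\}.$$

*(ii) Let $g_t^0$ be $\mu_t$ or the projection in Lemma A.4(iii). If $\sum(g_t-g_t^0)^2=o_p(\sqrt n)$, then (2.4) holds and $s(g)=\xi_T+\Delta\,\mathrm{Var}(g_t^0)/\mathrm{Var}(\mu_t)+o_p(1)$.*

**Proof.** (i) Since $n^{-1}\sum(\mu_t-g_t)^4\to_p0$, Minkowski's inequality shows that the second and fourth sample moments of $y_{t+1}-g_t$ equal those of $u_{t+1}$ up to $o_p(1)$. Hence, $\hat\omega/\omega\to_p1$. Next, $y_{t+1}^2-u_{t+1}^2=2\mu_tu_{t+1}+\mu_t^2$. With weights $p_t-q_t$, the first term sums to $O_p(T^{1/4})$. The second sums to $o_p(\sqrt n)$ by Lemma A.2(ii), because the weights sum to zero.

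(ii) We have $\sum(g_t-g_t^0)^4\le\{\sum(g_t-g_t^0)^2\}^2=o_p(n)$ and $\sum(g_t^0)^4=O_p(1)$. Thus, $\sum g_t^4=o_p(n)$ and $\sum g_t^2=o_p(n)$. Lenglart's inequality gives $\sum q_tg_tu_{t+1}=o_p(\sqrt n)$. By the Cauchy–Schwarz inequality, Lemma A.2(ii) and $E(\mu_tg_t^0)=\mathrm{Var}(g_t^0)$, both $\sum q_tg_ty_{t+1}$ and $\sum q_tg_t^2$ equal $n\mathrm{Var}(g_t^0)+o_p(\sqrt n)$. This gives (2.4), and the expansion follows from (i). ∎

### 6.2 Proofs of the Main Results

#### Proof of Lemma 1

The projection of $f_t$ on $\mathcal H_{t-1}$ is $Rf_{t-1|t-1}$. The orthogonal complement of $\mathcal H_{t-1}$ in $\mathcal H_t$ has dimension at most $m$. By stationarity,
$$P=RPR+GG'\quad\text{for some }G\in\mathbb R^{r\times m}.$$

The remaining step is the displacement-rank argument of Beckermann and Townsend (2017). We have $P_{ij}=(GG')_{ij}/(1-\rho_i\rho_j)$. Take $z_1,\dots,z_k$ that attain $Z_k$. Then (A.1) gives

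$$P=B_k(R)PB_k(R)+\sum_{l=1}^k\phi_l(R)GG'\phi_l(R).$$

The equations $G'\phi_l(R)\alpha=0$, $l=1,\dots,k$, impose at most $km$ linear restrictions. Under them, since $P\preceq\Gamma$,

$$\alpha'P\alpha\le\|\Gamma\|\,Z_k\|\alpha\|^2\le\kappa Z_k\,\alpha'\Gamma\alpha. \tag{A.4}$$

∎

#### Proof of Lemma 2

The covariance is admissible if $\gamma'\Omega^{-1}\gamma\le\sigma^2$. This holds for large $T$, because $\|\gamma\|\le M\|\alpha\|$ and $\|\Omega^{-1}\|\le CT^\tau$.

Let $\eta_{t+1}=\alpha'(f_t-f_{t|t})+u_{t+1}$. It has the stated variance and is orthogonal to $\mathcal H_t$. By (3.1),

$$\mathrm{Cov}(f_{t+1},\eta_{t+1})=R(\Gamma-P)\alpha+\gamma=0.$$

Later shocks are independent of $\eta_{t+1}$, so it is orthogonal to $f_s$ for all $s>t$. It is therefore orthogonal to $\chi_s$ for every $s\in\mathbb Z$.

For $s>t$, the variable $\eta_{s+1}$ is a linear combination of $f_s$, $f_{s|s}$ and $u_{s+1}$. Each of these is orthogonal to $\eta_{t+1}$. Joint normality turns orthogonality into independence, and Assumption 3 covers the idiosyncratics. ∎

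#### Proof of Theorem 1 and Remark 1

(a) Let $k=\lceil r/m\rceil-1$, so that $r-km\ge1$. Choose $\alpha$ as in (A.4) with $\|\alpha\|^2=T^{-\beta}$, and set $\sigma^2=1$. Since $\beta>\tau$, Lemma 2 applies, and we take $\gamma$ from (3.1). For the null, use the same design with $\alpha=0$, $\gamma=0$ and error variance $\sigma_\eta^2=\mathrm{Var}(\eta_t)$, which lies in $[1,M]$ for large $T$.

The path of $\chi_t$ and the idiosyncratics have the same law in both models. Given them, $(y_1,\dots,y_T)'$ is $\mathcal N(0,\sigma_\eta^2I)$ under the null and $\mathcal N(\bar\mu,\sigma_\eta^2I)$ under the alternative, where $\bar\mu=(\alpha'f_{t|t})_{t=0}^{T-1}$. The total variation distance between these normal laws is
$$2\Phi\big(\|\bar\mu\|/(2\sigma_\eta)\big)-1\le\frac{\|\bar\mu\|}{\sqrt{2\pi}\,\sigma_\eta}.$$
By Jensen's inequality, the distance between the laws of the data is at most

$$\sqrt{T\alpha'P\alpha/(2\pi\sigma^2)}. \tag{A.5}$$

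Finally, $k\ge r/m-1$ and $W$ is bounded away from zero. By (A.4) and (2.2),
$$T\alpha'P\alpha\le4MT^{1-\beta}e^{-\pi^2k/W}\le CT^{-\epsilon(1-\beta)}\to0.$$

(b) Partition $\alpha$ by roots, and choose $j$ with $\|\alpha^{(j)}\|^2\ge\|\alpha\|^2/(k+1)$. The filter $\psi=\prod_{i\ne j}b_{\varrho_i}$ vanishes at all other roots, so
$$\theta(\psi)=\psi(\varrho_j)V_j\alpha^{(j)}.$$
Moving $\varrho_j$ alone cannot increase the maximised product. Together with (2.2) and $k\le r/m$, this gives

$$\psi(\varrho_j)^2=\max_J\psi^2\ge Z_k\ge T^{-(1-\epsilon)(1-\beta)}.$$

By Assumption 5 and $k=O(\log^2T)$,

$$T\|\theta(\psi)\|^2\ge T^{\epsilon(1-\beta)-o(1)}\,T^\beta\|\alpha\|^2.$$

Since $\|\alpha\|^2\ge T^{-\beta}$ and $\tau<\beta$, we have $A_T\le2T^\beta\|\alpha\|^2$. Lemma A.3 completes the proof.

For Remark 1, write $\varrho_i=\tanh(s_i/2)$, so that $|b_{\varrho_i}(\varrho_j)|=\tanh(|s_i-s_j|/2)$. If the $s_i$ are at least $\delta$ apart, there are $O(\log^2T)$ of them. By monotonicity of $\tanh$,

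$$\log\psi(\varrho_j)^2\ge4\sum_{i\ge1}\log\tanh(i\delta/2)\ge\frac4\delta\int_0^\infty\log\tanh(s/2)\,ds=-\frac{\pi^2}\delta.$$

Thus, $\psi(\varrho_j)^2\ge T^{-(1-\beta)/(1+\epsilon)}$, and the same argument applies. ∎

#### Proof of Proposition 1

The first claim follows from (A.5), whose derivation is valid for any $\alpha$ covered by Lemma 2. If $\sigma_\eta^2$ would exceed $M$, the size is understood over a marginally wider range of null variances. For the second claim, Lemma A.4(i)–(ii) gives

$$\alpha'P\alpha\le C\sum_{l\ge0}\|\theta_l\|^2\le C\log^2T\,\max_l\|\theta_l\|^2+o(T^{-1}).$$

Hence, (A.2) holds with $\epsilon/2$ in place of $\epsilon$ for some $\psi=b_z^l$. ∎

#### Proof of Theorem 2

Lyapunov's central limit theorem gives $\xi_T\to_d\mathcal N(0,1)$.

(a) Lemma 2 applies because $\tau<1/2$. By calibration,
$$\sum q_t\ell_t=\iota\sum q_t(2y_{t+1}g_t-g_t^2)+o_p(\sqrt n).$$
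Completing the square gives
$$2y_{t+1}g_t-g_t^2\le2\eta_{t+1}g_t+(\alpha'f_{t|t})^2.$$
The error $\eta_{t+1}$ is independent of the data up to $t$, and $\sum g_t^2=o_p(n)$. By Lenglart's inequality, $\sum q_t\eta_{t+1}g_t=o_p(\sqrt n)$. By Lemma A.2(ii), $\sum q_t(\alpha'f_{t|t})^2=n\alpha'P\alpha+o_p(\sqrt n)$. Since $q_t\ge0$, Lemma A.5(i) yields the claim.

(b) Stack the first $d$ blocks of $h_{l,s}$ and $\zeta_{l,s}$ as $h_s$ and $\zeta_s$. For $\psi=b_z^l$,
$$h_{l,s}-\zeta_{l,s}=h^e_{l,s}-\sum_{j\ge s}\psi_j\chi_{s-j}.$$
The coefficients of $b_z$ are $-z$ and $(1-z^2)z^{j-1}$, $j\ge1$. For $l<d$, it follows that $\sum_j|\psi_j|\le C_d$ and $\sum_jj|\psi_j|\le C_dT^\tau$. Hence, $\sum_{j\ge s}|\psi_j|\le C_d\min(1,T^\tau/s)$. With (A.3) and Assumption 3, this gives

$$\sum_{s=1}^T\|h_s-\zeta_s\|^2=o_p(T). \tag{A.6}$$

Let $w_s=(\zeta_s',T^{1/4}\mu_s)'$. By Lemma A.2(ii), $T^{-1}\sum_{s=1}^{t-1}(w_sw_s'-Ew_sw_s')\to_p0$ when $t/T$ is a fixed fraction. The convergence is uniform in $t\le T$, because partial sums of squares are monotone and cross products follow by polarisation. By (A.6), the sample moments change by $o_p(1)$ uniformly when $h_s$ replaces $\zeta_s$. Doob's inequality gives $\max_t\|\sum_{s=1}^{t-1}h_su_{s+1}\|=O_p(\sqrt T)$.

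Write $g_t^0=a'\zeta_t$. By Lemma A.4(ii), $\mathrm{Var}(\zeta_t)\succeq C^{-1}I$. Hence, $\|a\|=O(T^{-1/4})$, and the recursive LS coefficients satisfy $\max_{t\ge T_0}\|\hat a_t-a\|=o_p(T^{-1/4})$. Therefore,

$$\sum(g_t-g_t^0)^2\le2\max_{t\ge T_0}\|\hat a_t-a\|^2\sum\|h_t\|^2+2\|a\|^2\sum\|h_t-\zeta_t\|^2=o_p(\sqrt n).$$

Lemmas A.5(ii) and A.4(iii) prove (b), with $\mathcal E_d(\alpha)=\mathrm{Var}(g_t^0)/\mathrm{Var}(\mu_t)$. The same argument with $h_t=\zeta_t=f_t$ and $g_t^0=\mu_t$ gives the expansion of $s_f$. ∎

#### Proof of Proposition 2

We have $E(\mu_t-\mu_{t-j})^2=2\alpha'(I-R^j)\Gamma\alpha\le CjT^{-\tau_0}\|\alpha\|^2$. Under the alternative, it follows that

$$E(g_t-\mu_t)^2\le C\big(H^{-1}+HT^{-\tau_0-\beta}\big)=o(T^{-\beta}).$$

By Lemma A.2(ii) and the Cauchy–Schwarz inequality,
$$\sum g_ty_{t+1}=n\,\alpha'\Gamma\alpha\,(1+o_p(1))+O_p(T^{(1-\beta)/2}),$$
which is of exact order $T^{1-\beta}$. Under the null, the sum has mean zero and variance $n\sigma^4/H=o(T^{1-\beta})$. This proves the first claim. If $\beta=1/2$, then $\sum(g_t-\mu_t)^2=o_p(\sqrt n)$, and Lemma A.5(ii) proves the second. ∎
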